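\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{Exponential Lower Bounds for Branch and Cut with RLT-Like Inequalities\\ for Nonconvex Quadratic Programming with Three Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove an unconditional exponential lower bound for branch and cut methods on a polynomially solvable class of quadratically constrained quadratic programming (QCQP) problems. The methods may branch on arbitrary polynomials and may use the reformulation-linearization technique (RLT), sums of squares, Kronecker products of second order cone (SOC) constraints, auxiliary norm variables, objective cuts and the KKT conditions. Every derived inequality may be used to derive further ones. We construct problems with $n$ variables, three ellipsoidal constraints and bounded integer data on which any such method, working in degree $r\le c\sqrt n$, must generate $2^{cn/r}$ distinct polynomials. For the relaxations of fixed degree in the literature this number is $2^{\Omega(n)}$. For complex variables the threshold of three constraints is sharp. The proof rests on a linear map that annihilates an inconsistent bilinear system and is multiplicative up to an exponentially small relative error.
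\end{abstract}

\section{Introduction}
This paper concerns what convex relaxations can prove about quadratically constrained quadratic programming (QCQP) problems of the form
\begin{eqnarray*}
{\rm (P)}&\min& f(x)=x^TQ_0x+c_0^Tx+d_0\\
&{\rm s.t.}& q_i(x)=x^TQ_ix+c_i^Tx+d_i\le0,\quad i=1,\ldots,l,
\end{eqnarray*}
where $x\in\R^n$ and the symmetric matrices $Q_i$ may be indefinite.

The standard way to solve (P) globally is to combine branching with a semidefinite programming (SDP) relaxation strengthened by products of constraints. The reformulation-linearization technique (RLT) \cite{SA} multiplies linear constraints. Sturm and Zhang \cite{SZ} multiplied a linear constraint by a second order cone (SOC) constraint, and Anstreicher \cite{An17} formed Kronecker products of SOC constraints; see \cite{BA} for a recent strengthening. Jiang and Li \cite{JL} brought nonconvex constraints into this scheme through auxiliary norm variables, which yield their generalized SOC-RLT (GSRT) constraints. They also proposed multiplying by redundant constraints, treating the objective as one more constraint, and generating the products dynamically. Related tools are the moment hierarchy \cite{La}, the repeated use of derived inequalities \cite{KT}, branching on the KKT conditions \cite{BV} and branching on eigenvectors \cite{An24}.

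When $l$ is fixed, (P) is not a hard problem. Barvinok \cite{Ba} and Grigoriev and Pasechnik \cite{GP} decide the solvability of a fixed number of quadratic equations in polynomial time, and Bienstock \cite{Bi} solves (P) with an ellipsoidal constraint to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. These algorithms rely on real algebraic geometry. It is natural to ask whether some combination of the tools above can match them.

We show that none can, already for $l=3$. We give problems with three ellipsoidal constraints and bounded integer data whose optimal value is positive, and for which every branch and cut proof of this fact in degree $r\le c\sqrt n$ contains at least
\[
2^{cn/r}
\]
distinct polynomials. No assumption is made on how branchings and cuts are selected or on the size of their coefficients.

The closest earlier lower bounds are of three kinds. The first concerns the degree of a single relaxation. The results in \cite{St,BGH,ZG} bound the degree of a direct representation of the objective, without an objective cut. Those in \cite{Gr,GV} bound the degree of refutations of systems whose number of constraints grows with $n$; see also \cite{KY}. Such bounds do not limit what branching or repeated cutting achieves. The second kind concerns integer variables. It includes bounds for branch and bound trees with general disjunctions \cite{DDM}, and the recent bound of Sheshadri \cite{Sh} for Lov\'asz--Schrijver proofs with reuse, which have degree two. Proofs of higher degree with reuse were introduced in \cite{GHP}. The third kind is the cluster effect \cite{DK}, which is analyzed for given bounding schemes on boxes. We know of no earlier superpolynomial bound for branch and cut with a fixed number of constraints.

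Our starting point is the polynomial identity
\begin{equation}\label{id}
(a_1-T_1)\,Y_1(T)+(a_2-T_2)\,Y_2(T)=\delta
\end{equation}
in two indeterminates $T=(T_1,T_2)$. The unknowns are $a\in\R^2$ and the coefficients of $Y_1$ and $Y_2$. For $\delta\ne0$ there is no solution, as one sees by putting $T=a$. For $\delta=0$ there is a manifold of solutions, given by the Koszul relation between $a_1-T_1$ and $a_2-T_2$. We show that, for small $\delta>0$, every small piece of this manifold still behaves like a solution in all arguments of low degree. A proof has to eliminate exponentially many such pieces. The steps of the argument are as follows.
\[
\begin{array}{rcll}
\text{branch and cut}&\Longrightarrow&\text{no consistent sign pattern}&\text{Section 2,}\\
\text{identity (\ref{id})}&\Longrightarrow&\text{QCQP with three ellipsoids}&\text{Section 3,}\\
\text{two formal solutions of (\ref{id})}&\Longrightarrow&\text{pseudo-points}&\text{Section 4,}\\
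\text{pseudo-points}&\Longrightarrow&\text{a consistent sign pattern}&\text{Section 5.}
\end{array}
\]

The main contributions of this paper are the following.
\begin{itemize}
\item We prove the bound $2^{cn/r}$ in a model that contains the RLT-like inequalities of \cite{JL}, their analogues of higher degree, arbitrary polynomial branching and unlimited reuse of cuts.
\item We develop a method for such bounds. It constructs moment vectors that fix exponentially many polynomials at once to a small relative error, and it is stable under adjoining inverses and square roots.
\item We obtain a sharp threshold for complex QCQP: one SDP solves the problem with two ellipsoids, while branch and cut is exponential with three.
\end{itemize}

Sections 2--5 follow the list above. Section 6 gives extensions, and Section 7 discusses the scope of the result.

\textbf{Notation} The optimal value of a problem is $v(\cdot)$, and $A\cdot B$ is the trace inner product. The Euclidean norm is $\norm{\cdot}$. For a polynomial or Laurent polynomial $P$, the sum of the absolute values of its coefficients is $\norm{P}_1$; this norm is submultiplicative. The condition $|h|\le\epsilon$ stands for two inequalities if $\epsilon>0$ and for the equation $h=0$ if $\epsilon=0$.

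\section{Branch and cut with RLT-like inequalities}
In this section, we first recall the relaxations of degree $r$ and then define the methods to which our bound applies.

\subsection{Preliminary}
A \emph{system} $\cS$ is a finite list of polynomial inequalities $h\ge0$ and equations $h=0$. Let $\cC_r(\cS)$ be the cone of all sums of terms
\[
h_1\cdots h_jF^2\quad\text{and}\quad hF,
\]
each of degree at most $r$. Here $j\ge0$, the $h_i\ge0$ are inequalities of $\cS$ with repetitions allowed, $h=0$ is an equation of $\cS$, and $F$ is any polynomial. We say that $g\ge0$ is \emph{derivable in degree $r$} if $g\in\cC_r(\cS)$. An equation $g=0$ is derivable if $g$ is a sum of terms of the second type.

A \emph{moment vector of degree $r$} for $\cS$ is a linear functional $L$ on the polynomials of degree at most $r$ with $L(1)=1$ and $L\ge0$ on $\cC_r(\cS)$. For $r=2$ these are the feasible points of the SDP+RLT relaxation. We call $\cS$ \emph{bounded} if it contains an upper and a lower bound on each variable. The following facts are standard.

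\begin{lem}\label{tools}
\begin{enumerate}
\item[(i)] If each condition $h$ of $\cS'$ is derivable from $\cS$ in degree $C\deg h$, where $C\ge1$, then a moment vector of degree $Cr$ for $\cS$ restricts to one of degree $r$ for $\cS'$.
\item[(ii)] Let $\cS'$ arise from $\cS$ by replacing any number of conditions $h^2\le\epsilon^2$, $\epsilon\ge0$, by $|h|\le\epsilon$. Then a moment vector of degree $2r$ for $\cS$ restricts to one of degree $r$ for $\cS'$.
\item[(iii)] A bounded system $\cS$ has a moment vector of degree $r$ if and only if $-1\notin\cC_r(\cS)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), substitute the derivations and expand. For (ii) with $\epsilon>0$, use (i) and $2\epsilon(\epsilon\pm h)=(\epsilon\pm h)^2+\epsilon^2-h^2$. If $\epsilon=0$, then $L(h^2)=0$, and the Cauchy--Schwarz inequality gives $L(hF)=0$ when $\deg h,\deg F\le r$. For (iii), products of the bounds give upper and lower bounds on every monomial, so $1$ is an interior point of $\cC_r(\cS)$. If $-1\notin\cC_r(\cS)$, some nonzero functional is nonnegative on this cone, and it is positive at $1$. The converse is clear.
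\end{proof}

\subsection{Certificates}
A \emph{norm variable} is a variable $z$ with the defining conditions $z\ge0$ and $z^2=\norm{v(x)}^2$, where $v$ is an affine map. These are the auxiliary variables of the GSRT constraints in \cite{JL}. We fix an integer $k\ge0$. A method may introduce any number of norm variables, but each single step below involves at most $k$ of them.

A \emph{branch and cut proof of degree $r$} for the infeasibility of $\cS$ starts from one node carrying the list $\cS$. It applies the following steps until no open node is left. All polynomials have degree at most $r$, and the defining conditions of norm variables are always available.
\begin{itemize}
\item[(B)] Split an open node by adding $g\ge0$ to one child and $g\le0$ to the other, for any polynomial $g$.
\item[(C)] Add $g\ge0$ to a node if $L(g)\ge0$ for all moment vectors of degree $r$ of a part of its list. Close the node if there is no such moment vector.
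\item[(K)] Suppose that $v_i,t_i$ are affine and that the list contains $t_i\ge0$ and $t_i^2\ge\norm{v_i}^2$ for $i=1,\ldots,j$, where $2j\le r$. For any $W\succeq0$, add
\[
W\cdot(A_1\otimes\cdots\otimes A_j)\ge0,\qquad A_i=\begin{pmatrix}t_iI&v_i\\v_i^T&t_i\end{pmatrix}.
\]
\item[(D)] If an inequality is in the list of every open node below a given node, add it to that node, discard the subtree and reopen the node.
\end{itemize}
Step (C) includes bound tightening in any direction, and (D) gives disjunctive cuts. The SOC-RLT, GSRT, SST and KSOC constraints of \cite{JL} all follow from matrix inequalities $L(A_1\otimes A_2)\succeq0$. A dual solution of a relaxation with such blocks supplies one cut (K) for each block, after which (C) gives the bound. These relaxations are therefore covered by $r=4$.

The \emph{size} of a proof is the number of distinct polynomials that occur as branchings, as cuts, or as the $t_i$ in (K). We will bound the size of a more general object, in which case analysis is free.

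\begin{defn}\label{cert}
Let $\cF$ be a finite set of polynomials of degree at most $r$, each involving at most $k$ norm variables. A sign pattern $\sigma:\cF\to\{-1,0,1\}$ is \emph{consistent} if there is $\epsilon>0$ with the following property. For every set $I$ of at most $k$ norm variables, there is a moment vector of degree $r$ for $\cS$, the defining conditions of $I$, and the conditions
\[
\sigma(g)\,g\ge\epsilon\ \text{ if }\sigma(g)\ne0,\qquad g=0\ \text{ if }\sigma(g)=0,
\]
taken over all $g\in\cF$ whose norm variables lie in $I$. We call $\cF$ a \emph{certificate of degree $r$} for $\cS$ if no sign pattern is consistent.
\end{defn}

\begin{lem}\label{sim}
The polynomials counted in the size of a branch and cut proof of degree $r$ form a certificate of degree $r$.
\end{lem}
\begin{proof}
Suppose that $\sigma$ is consistent. Call $g\ge0$ true if $\sigma(g)\ge0$, call $g\le0$ true if $\sigma(g)\le0$, and call the conditions of $\cS$ and of the norm variables true. We show that there is always an open node whose whole list is true, so that the proof cannot end.

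Steps (B) and (D) clearly preserve this property. For (C) and (K), take the moment vector $L$ of Definition \ref{cert} for the norm variables of the step. It is a moment vector for the true conditions used in the step. In (C), the node therefore cannot be closed, and $L(g)\ge0$ excludes $\sigma(g)=-1$.

Let $g\ge0$ be added by (K). If $\sigma(t_i)=0$ for some $i$, then $L(t_i^2)=L(\norm{v_i}^2)=0$, and $L(g)=0$ by the Cauchy--Schwarz inequality. Otherwise all $\sigma(t_i)=1$. With $e$ the last unit vector,
\[
t_iA_i=\begin{pmatrix}t_iI\\v_i^T\end{pmatrix}\begin{pmatrix}t_iI\\v_i^T\end{pmatrix}^T+(t_i^2-\norm{v_i}^2)ee^T .
\]
Hence $L(t_1\cdots t_jg)\ge0$, whereas $\sigma(g)=-1$ would give $L(t_1\cdots t_jg)\le-\epsilon^{j+1}$.
\end{proof}

\section{A class of problems with three constraints}
In this section, we define the problems and state the main theorem. Let $d\ge2$. We identify a polynomial in $T_1,T_2$ whose exponents are all less than $d$ with its coefficient vector in $\R^{d^2}$. The variables are $x=(w,u_1,u_2)$, where $u_1$ and $u_2$ have the same block structure as
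\[
w=(b,s,\chi,Y_1,Y_2)\in\R^3\times\R\times\R^{d^2}\times\R^{d^2}\times\R^{d^2}.
\]
Thus $n=9d^2+12$. We write
\[
t=(t_0,t_1,t_2)=(1,0,0)+b/8,\qquad Q(t)=t_0^2-t_1^2-t_2^2 .
\]
Let $V_j$ be the $Y_j$-block of $u_j$. Let $\rho(x)$ be the affine map whose entries are
\[
2\chi_1-1,\qquad 2\chi_{i+1}-\chi_i\quad(1\le i<d^2),
\]
and the coefficients of the polynomial
\begin{equation}\label{flow}
V_1-T_1Y_1+V_2-T_2Y_2-\chi_{d^2}.
\end{equation}
With $\pi_1=(\frac12,0)$, $\pi_2=(0,\frac12)$ and $\pi_3=(-\frac12,-\frac12)$, the problem is
\begin{eqnarray*}
({\rm P}_d)&\min& f(x)=\tfrac12(Q(t)+1)+\norm{u_1}^2+\norm{u_2}^2-\norm{w}^2+\norm{\rho(x)}^2\\
&{\rm s.t.}& q_i(x)=\norm{x}^2-t_0-\sum_{j=1}^2\pi_{ij}(2u_j^Tw-t_j)\le0,\quad i=1,2,3.
\end{eqnarray*}
The quadratic part of $q_i$ is at least $(1-\norm{\pi_i})\norm{x}^2$, and $q_i(0)=-1$. So the constraints are ellipsoids with a common interior point. After multiplication by $128$, all coefficients are integers bounded by an absolute constant.

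We will use the affine functions
\begin{equation}\label{mult}
\lambda(t)=\tfrac13\,(t_0+4t_1-2t_2,\ t_0-2t_1+4t_2,\ t_0-2t_1-2t_2).
\end{equation}
They satisfy $\sum_i\lambda_i(t)=t_0$, $\sum_i\lambda_i(t)\pi_i=(t_1,t_2)$ and $3\lambda_i(t)\ge1-\frac58\norm{b}$.

\begin{lem}\label{value}
$v({\rm P}_d)\ge4^{-d^2-2}$.
\end{lem}
\begin{proof}
Let $x$ be feasible. Averaging the constraints gives $\norm{x}^2\le t_0\le1+\norm{x}/8$, so $\norm{x}\le9/8$. Hence $t_0\ge55/64$, $\norm{(t_1,t_2)}\le9/64$ and $\lambda(t)>0$. Put $m=\sqrt{Q(t)}\in(0,t_0]$ and $\beta_j=t_j/(t_0+m)$, so that $|\beta_j|\le1/2$. Let $E=\sum_j\norm{u_j-\beta_jw}^2$. Expanding the squares,
\[
(t_0+m)E=\sum_i\lambda_i(t)q_i(x)+m^2+m\left(\norm{u_1}^2+\norm{u_2}^2-\norm{w}^2\right).
\]
The first sum is nonpositive. Dividing by $m$ yields
\[
f(x)\ge\tfrac12(m-1)^2+2E+\norm{\rho(x)}^2 .
\]
Now evaluate (\ref{flow}) at $T=\beta$. The vector of all monomials in $\beta$ has norm at most $4/3$, so
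\[
|\chi_{d^2}|\le\tfrac43\left(\norm{\rho}+\norm{u_1-\beta_1w}+\norm{u_2-\beta_2w}\right)\le\tfrac83\sqrt{f(x)}.
\]
The first entries of $\rho$ give $|\chi_{d^2}-2^{-d^2}|\le\norm{\rho}$. Therefore $2^{-d^2}\le4\sqrt{f(x)}$.
\end{proof}

Let $\cS_d$ be the following system in $(x,\lambda)$, which joins the constraints, an objective cut and the KKT conditions:
\[
q_i\le0,\qquad f\le0,\qquad \lambda_i\ge0,\qquad\lambda_iq_i=0,\qquad\nabla f+\sum_{i=1}^3\lambda_i\nabla q_i=0 .
\]
It is infeasible by Lemma \ref{value}. A branch and cut run that solves $({\rm P}_d)$ with tolerance less than $4^{-d^2-2}$ establishes a positive lower bound. The same run proves that $\cS_d$ is infeasible, since $f\le0$ implies every objective cut at a positive level and closes every node with a positive bound. This tolerance has only $O(n)$ bits, so the algorithms of \cite{GP,Bi} run in polynomial time on these problems.

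\begin{thm}\label{main}
For every $k\ge0$ there is $c>0$ such that the following holds for all $d\ge2$ and $2\le r\le c\sqrt n$. Every certificate of degree $r$ for $\cS_d$ has at least $2^{cn/r}$ members. In particular, every branch and cut proof of degree $r$ that $v({\rm P}_d)>0$ has size at least $2^{cn/r}$.
\end{thm}

The proof occupies the next two sections.

\section{Pseudo-points of a bilinear system}
In this section, we study (\ref{id}) on its own. Let $\delta>0$ and $\theta=1/(100d)$. The system $\cB$ has the variables $a\in\R^2$ and $y=(Y_1,Y_2)\in\R^{2d^2}$. Its equations are obtained by comparing coefficients in (\ref{id}), and its inequalities state that each variable lies in $[-\theta,\theta]$.

\begin{defn}
Let $\cF$ be a finite set of polynomials. Real numbers $(\gamma_g)_{g\in\cF}$ form an \emph{$(\eta,D)$-pseudo-point} of a system $\cS$ if there is a moment vector of degree $D$ for $\cS$ together with all the conditions
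\begin{equation}\label{pp}
|g-\gamma_g|\le\eta|\gamma_g|,\qquad g\in\cF .
\end{equation}
We abbreviate (\ref{pp}) as $g\approx_\eta\gamma_g$.
\end{defn}

For $\eta<1$, a pseudo-point fixes the sign of every member of $\cF$.

\subsection{An almost multiplicative map}
Let $G=\sum_{i,j=0}^{d-2}G_{ij}T_1^iT_2^j$ have indeterminate coefficients. For $j=1,2$ let
\[
R_j=\sum_{i=0}^{d-2}T_j^i\,a_j^{-i-1},\qquad\text{so that}\qquad(a_j-T_j)R_j=1-(T_j/a_j)^{d-1}.
\]
We define two algebra homomorphisms $\phi_1,\phi_2:\R[a,y]\to\R[a_1^{\pm1},a_2^{\pm1},(G_{ij})]$. Both fix $a$, and they act on the coefficients of $Y_1$ and $Y_2$ by
\[
\begin{array}{ll}
\phi_1Y_1=(a_2-T_2)G+\delta R_1,\qquad&\phi_1Y_2=-(a_1-T_1)G,\\[2pt]
\phi_2Y_1=(a_2-T_2)G,&\phi_2Y_2=-(a_1-T_1)G+\delta R_2 .
\end{array}
\]
Each solves (\ref{id}) up to a term of very negative degree in $a$. Only $a_1$ has negative exponents under $\phi_1$, and only $a_2$ under $\phi_2$.

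For $g\in\R[a,y]$, let $[g]$ be the sum of the terms of $\phi_1g$ that have no negative exponent. This is a polynomial of degree at most $2\deg g$ in $\xi=(a,(G_{ij}))$. The map $g\mapsto[g]$ is linear and $[1]=1$. It annihilates the equations of $\cB$, because $\phi_1$ sends the difference of the two sides of (\ref{id}) to $-\delta(T_1/a_1)^{d-1}$.

\textbf{Example 1} The constant terms of (\ref{id}) give the equation $a_1Y_{1,00}+a_2Y_{2,00}=\delta$. We have $[Y_{1,00}]=a_2G_{00}$ and $[a_2Y_{2,00}]=-a_1a_2G_{00}$, while $[a_1Y_{1,00}]=a_1a_2G_{00}+\delta$. The equation holds because multiplicativity fails by $\delta$.

The next lemma shows that the failure is always small \emph{relative to the images} $[g_i]$, however much cancellation takes place in forming them.

\begin{lem}\label{key}
Let $2\le D\le d/2$ and $4D^2\delta\le1$. If $\deg g_1+\cdots+\deg g_j\le D$, then
\[
\norm{\,[g_1\cdots g_j]-[g_1]\cdots[g_j]\,}_1\le8D^2\delta\,\prod_{i=1}^j\norm{[g_i]}_1 .
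\]
\end{lem}
\begin{proof}
Define the weight of a monomial as the sum of its exponents of $a_1$ and $a_2$. Let $\Pi$ delete all terms of weight less than $-D$. Let $\tau$ be the homomorphism that fixes $a$ and sends $G$ to $G-\delta R_1R_2$, that is,
\[
\tau G_{ij}=G_{ij}-\delta a_1^{-i-1}a_2^{-j-1}.
\]
Direct substitution gives
\[
\tau\phi_1Y_1=\phi_2Y_1+\delta R_1(T_2/a_2)^{d-1},\qquad
\tau\phi_1Y_2=\phi_2Y_2-\delta R_2(T_1/a_1)^{d-1}.
\]
Thus the images of a variable under $\tau\phi_1$ and $\phi_2$ have weight at most $1$, and they differ by terms of weight at most $-d$.

Let $\deg g\le D$. Then all terms of $\tau\phi_1g-\phi_2g$ have weight at most $-d+D-1<-D$. Since $\tau$ does not raise weights,
\[
\Pi\phi_2g-\Pi\phi_1g=\Pi(\tau-{\rm id})\Pi\phi_1g .
\]
Each term of $\phi_1g$ has degree at most $D$ in the $G_{ij}$, and $(1+\delta)^D-1\le2D\delta$. Hence
\[
\norm{\Pi\phi_2g-\Pi\phi_1g}_1\le2D\delta\,\norm{\Pi\phi_1g}_1 .
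\]
Write $\Pi\phi_1g=[g]+g^-$, where every term of $g^-$ has a negative exponent of $a_1$. No such term occurs in $\phi_2g$. Therefore $\norm{g^-}_1\le2D\delta(\norm{[g]}_1+\norm{g^-}_1)$, and so
\begin{equation}\label{tail}
\norm{g^-}_1\le4D\delta\,\norm{[g]}_1 .
\end{equation}

We may assume that no $g_i$ is constant, so that $j\le D$. A term of $\phi_1g_i$ deleted by $\Pi$ contributes only terms of negative weight to $\phi_1(g_1\cdots g_j)$. Consequently $[g_1\cdots g_j]$ is the part of $\prod_i([g_i]+g_i^-)$ without negative exponents. The claim follows from (\ref{tail}) and $(1+4D\delta)^D-1\le8D^2\delta$.
\end{proof}

In particular, $[h]=0$ implies $[hF]=0$ whenever $\deg h+\deg F\le D$.

\subsection{Localization}
We now average $[g]$ over a small box on which all given polynomials are nearly constant. We use Markov's inequality: a real univariate polynomial $P$ of degree at most $m$ satisfies $\max|P'|\le(m^2/\alpha)\max|P|$ on $[-\alpha,\alpha]$.

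\begin{thm}\label{core}
There is an absolute constant $C_0$ with the following property. Let $2\le D\le d/2$, $0<\eta\le1$, $M\ge1$ and
\begin{equation}\label{small}
\delta\le(Md/\eta)^{-C_0D}.
\end{equation}
Then for every set $\cF\subset\R[a,y]$ of at most $M$ polynomials of degree at most $D$, the system $\cB$ has an $(\eta,D)$-pseudo-point.
\end{thm}
\begin{proof}
The vector $\xi$ has $N=2+(d-1)^2$ entries. Put
\[
\alpha=\frac\theta8,\qquad m=2DM,\qquad\omega_0=\frac{\alpha}{2Nm^2},\qquad\omega=\frac{\eta\,\omega_0}{8D}.
\]

We first choose the box. Let $P$ be the product of the nonzero polynomials $[g]$, $g\in\cF$. Its degree is at most $m$. Let $\xi^0$ maximize $|P|$ on $[-\alpha,\alpha]^N$. By Markov's inequality, every partial derivative of order $i$ of $P$ at $\xi^0$ is at most $(m^2/\alpha)^i|P(\xi^0)|$ in absolute value. For complex $\zeta$ with $\norm{\zeta}_\infty\le\omega_0$, Taylor's formula then gives
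\[
|P(\xi^0+\zeta)-P(\xi^0)|\le(e^{1/2}-1)\,|P(\xi^0)| .
\]
So no factor of $P$ vanishes at such a point $\xi^0+\zeta$.

Let $B=\xi^0+[-\omega,\omega]^N$ and $\gamma_g=[g](\xi^0)$. If $[g]\ne0$ and $\xi\in B$, the univariate polynomial $\mu\mapsto[g](\xi^0+\mu(\xi-\xi^0))$ has at most $2D$ roots, all of modulus greater than $\omega_0/\omega$. Factoring it, we obtain
\begin{equation}\label{near}
|[g](\xi)-\gamma_g|\le\left((1+\omega/\omega_0)^{2D}-1\right)|\gamma_g|\le\tfrac\eta2|\gamma_g|,\qquad\xi\in B .
\end{equation}

Next we compare two norms. Let $\norm{\cdot}_B$ be the $L^2$ norm for the uniform probability measure on $B$. Every polynomial $H$ of degree $i$ satisfies
\begin{equation}\label{leg}
\norm{H}_1\le K^i\norm{H}_B,\qquad K=12(N+1)/\omega .
\end{equation}
Indeed, expand $H$ in products of orthonormal Legendre polynomials of the entries of $(\xi-\xi^0)/\omega$. There are at most $(N+1)^i$ products, and each coefficient is at most $\norm{H}_B$ in absolute value. By the three-term recurrence, the orthonormal Legendre polynomial of degree $j$ has $1$-norm at most $3^j\sqrt{2j+1}\le6^j$. The substitution multiplies the $1$-norm by at most $(2/\omega)^i$.

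Finally, let $L(F)$ be the mean of $[F]$ over $B$. Then $L(1)=1$. By Lemma \ref{key}, $L$ vanishes on the multiples, up to degree $D$, of the equations of $\cB$. The same holds for the $g\in\cF$ with $\gamma_g=0$, since for these $[g]=0$. Each remaining condition $h\ge0$ satisfies
\[
0<\max_B\,[h]\le3\min_B\,[h].
\]
For the conditions (\ref{pp}) this follows from (\ref{near}). For the bounds it holds because $B\subset[-2\alpha,2\alpha]^N$, where the image of each variable is at most $4\alpha^2+2\alpha\le\theta/2$ in absolute value.

Consider a term $h_1\cdots h_jF^2$ of degree at most $D$, where we may assume that no $h_i$ is constant. On $B$ every polynomial is bounded by its $1$-norm. Lemma \ref{key} and (\ref{leg}) thus yield
\begin{align*}
L(h_1\cdots h_jF^2)&\ge\norm{[F]}_B^2\prod_i\min_B\,[h_i]-8D^2\delta\,\norm{[F]}_1^2\prod_i\norm{[h_i]}_1\\
&\ge\left(1-8D^2\delta\,(3K^2)^D\right)\norm{[F]}_B^2\prod_i\min_B\,[h_i].
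\end{align*}
Since $K\le(Md/\eta)^{O(1)}$, condition (\ref{small}) with a large $C_0$ makes the right-hand side nonnegative. It also ensures the hypothesis $4D^2\delta\le1$ of Lemma \ref{key}.
\end{proof}

\section{Auxiliary variables and proof of the lower bound}
In this section, we show that pseudo-points survive the introduction of inverses and square roots. This lets us pass from $\cB$ to $\cS_d$, and it also handles the norm variables. The elimination of a square root below is in the spirit of the weak inferences of Lombardi, Perrucci and Roy \cite{LPR}.

Let $\cS$ be a bounded system in variables $x$, and let $p$ be a polynomial in $x$. We form $\cS'$ by adjoining one variable $z$ in one of two ways:
\begin{itemize}
\item[(a)] add $zp=1$, provided that $p-\epsilon_0\in\cC_e(\cS)$ for some $\epsilon_0>0$;
\item[(b)] add $z^2=p$ and $z\ge0$, provided that $p\in\cC_e(\cS)$.
\end{itemize}
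Implied constants in the next lemma depend only on $e$. Bounds on $z$ are derivable in degree $O(1)$. In (a) use $z=z^2p$ and $1-\epsilon_0z=z(p-\epsilon_0)$, and in (b) use $2z\le1+p$. We include these bounds in $\cS'$, so that it is again bounded.

To a polynomial $g(x,z)$ we assign at most four \emph{parents}, which are polynomials in $x$ of degree $O(\deg g)$. We compute a value $\gamma_g$ from their values as follows. If $g$ does not involve $z$, it is its own parent and keeps its value. Otherwise:
\begin{itemize}
\item[(a)] Let $j$ be the degree of $g$ in $z$. The parents are $p^j$ and $\hat g=p^jg(x,1/p)$, and $\gamma_g=\gamma_{\hat g}/\gamma_{p^j}$.
\item[(b)] Write $g=g_0+zg_1$ modulo $z^2=p$. The parents are $p$, $g_0$, $g_1$ and $\hat g=g_0^2-pg_1^2$. With $\zeta=\sqrt{\gamma_p}$, put
\[
\gamma_g=\begin{cases}\gamma_{g_0}+\zeta\gamma_{g_1}&\text{if }\zeta\gamma_{g_0}\gamma_{g_1}\ge0,\\
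\gamma_{\hat g}/(\gamma_{g_0}-\zeta\gamma_{g_1})&\text{otherwise.}\end{cases}
\]
\end{itemize}

\begin{lem}\label{ext}
There is $C=C(e)$ such that the following holds for $0<\eta\le1/6$ and $D\ge1$. Let $\cF$ be a finite set of polynomials in $(x,z)$ of degree at most $D$. If the values of all their parents form an $(\eta,CD)$-pseudo-point of $\cS$, then the values $\gamma_g$ are well defined and form a $(12\eta,D)$-pseudo-point of $\cS'$.
\end{lem}
\begin{proof}
Add the conditions (\ref{pp}) for the parents to both $\cS$ and $\cS'$, and let $L$ be the given moment vector. In (a) we have $L(p^j)>0$, so $\gamma_{p^j}>0$. In (b) we have $L(p)\ge0$, so $\gamma_p\ge0$. Thus the values are well defined.

We first show that $\cS'$ has a moment vector of some even degree $D'=\Omega(CD)$. In (a), take
\[
L'(F)=L\big(p^{D'}F(x,1/p)\big)\big/L(p^{D'}).
\]
In (b), suppose that $-1\in\cC_{D'}(\cS')$. Substitute the derivation of the upper bound on $z$, and absorb even powers of $z$ into the squares. Modulo $z^2=p$ we obtain $1+s_0=-zs_1$. Here $s_0$ and $s_1$ are sums of terms $h_1\cdots h_jF^2$ and $hF$ of degree $O(D')$, with $h_i,h$ from $\cS$ and $F\in\R[x,z]$. Let a bar denote the substitution $z\mapsto-z$. Multiplying by the conjugate identity gives
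\[
-1=s_0+\bar s_0+s_0\bar s_0+z^2s_1\bar s_1 ,
\]
which is again a sum of such terms. Write each $F$ as $F_0+zF_1$ and keep the part of the identity that is free of $z$. This replaces $F^2$ by $F_0^2+pF_1^2$ and $hF$ by $hF_0$. Hence $-1\in\cC_{O(D')}(\cS)$, which contradicts the existence of $L$ when $D'$ is a small multiple of $CD$. Lemma \ref{tools}(iii) now provides the moment vector.

In (b), whenever $p$ is a parent, we may also add $z\approx_\eta\zeta$ by Lemma \ref{tools}(i) and (ii). Indeed, for $\zeta=0$ we have $z^2=p=0$, and for $\zeta>0$ we can derive
\[
\zeta^2(z-\zeta)^2\le(z+\zeta)^2(z-\zeta)^2=(p-\gamma_p)^2\le\eta^2\zeta^4 .
\]

It remains to derive $(g-\gamma_g)^2\le(12\eta\gamma_g)^2$ in degree $O(\deg g)$ for each $g\in\cF$. Lemma \ref{tools}(i) and (ii) then complete the proof for large $C$. We use the following division rule. Suppose that $gh=\hat g$, $h\approx_\nu1$ and $\hat g\approx_\nu\gamma$, where $\nu\le1/2$. Then $4h^2\ge1$ is derivable, and so is
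\begin{equation}\label{div}
(g-\gamma)^2\le4h^2(g-\gamma)^2=4\big((\hat g-\gamma)-\gamma(h-1)\big)^2\le16\nu^2\gamma^2 .
\end{equation}
By scaling, the rule applies whenever the value of $h$ is nonzero.

In (a), apply (\ref{div}) with $h=p^j$ and $\nu=\eta$. In (b), multiplying the bounds on $z$ and $g_1$ gives $zg_1\approx_{3\eta}\zeta\gamma_{g_1}$. If $\zeta\gamma_{g_0}\gamma_{g_1}\ge0$, there is no cancellation in $g_0+zg_1$, so $g\approx_{3\eta}\gamma_g$. Otherwise there is no cancellation in $h=g_0-zg_1$, so $h\approx_{3\eta}\gamma_{g_0}-\zeta\gamma_{g_1}\ne0$. Since $gh=\hat g$, rule (\ref{div}) applies with $\nu=3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\delta=2^{-d^2}$ in $\cB$. Adjoin a variable $\kappa$ by (a), with $\kappa(1-\norm{a}^2)=1$, and put
\[
b=16(\kappa-1,\ \kappa a_1,\ \kappa a_2),\qquad\chi_i=2^{-i}.
\]
Since $\theta\le1/200$, the following are derivable in bounded degree:
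\[
1\le\kappa\le2,\qquad\norm{b}^2=256\kappa^2(\norm{a}^4+\norm{a}^2)\le\tfrac14,\qquad\norm{y}^2\le2d^2\theta^2\le\tfrac14 .
\]
Also $\norm{\chi}^2\le1/3$. We may therefore adjoin $s$ by (b), with $s^2=\kappa-\norm{b}^2-\norm{\chi}^2-\norm{y}^2$. Call the resulting system $\cB'$. Define a polynomial map $\Psi:(a,y,\kappa,s)\mapsto(x,\lambda)$ of degree three by
\[
w=(b,s,\chi,Y_1,Y_2),\qquad u_j=a_jw,\qquad\lambda=\lambda(t).
\]

We claim that each condition of $\cS_d$, composed with $\Psi$, is derivable from $\cB'$ in bounded degree. Modulo the equations of $\cB'$, we have $\rho=0$, $\norm{w}^2=\kappa$ and $\norm{u_1}^2+\norm{u_2}^2=\kappa-1$. Moreover,
\[
\norm{x}^2=2\kappa-1=t_0,\qquad2u_j^Tw=2\kappa a_j=t_j,\qquad Q(t)=1 .
\]
Hence $f=q_1=q_2=q_3=0$. The inequalities $\lambda_i\ge0$ follow from (\ref{mult}) and $\norm{b}^2\le1/4$. For a second vector of variables $x'$, the same equations give
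\[
f(x')+\sum_i\lambda_i(t)q_i(x')=2\kappa\sum_j\norm{u_j'-a_jw'}^2+\tfrac12Q(t'-t)+\norm{\rho(x')}^2 .
\]
The gradient of the right-hand side in $x'$ vanishes at $x'=x$. This proves the claim.

Now let $\cF$ be a set as in Definition \ref{cert} with $|\cF|<2^{cn/r}$. Compose its members and the definitions of the norm variables with $\Psi$. Each norm variable is then of type (b), with $p$ a sum of squares of degree at most six. Fix an order of the norm variables. Replace each member of $\cF$ repeatedly by its parents, eliminating its norm variables in that order, then $s$, and then $\kappa$. We obtain a set $\cF_0\subset\R[a,y]$ of at most $M=4^{k+2}2^{cn/r}$ polynomials.

Put $\eta=\frac12\,12^{-k-2}$ and $D=C_kr$, where the integer $C_k$ is large in terms of $k$. Recall that $n\le12d^2$ and $r\le c\sqrt n$. For small $c=c(k)$ we have $D\le d/2$ and
\[
C_0D\log_2(Md/\eta)=O_k(cd^2+cd\log d)\le d^2 .
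\]
Thus Theorem \ref{core} gives an $(\eta,D)$-pseudo-point of $\cB$ for $\cF_0$. The rules preceding Lemma \ref{ext} determine from it a value $\gamma_g$ for every $g\in\cF$.

Let $I$ be any set of at most $k$ norm variables. Apply Lemma \ref{ext} to $\kappa$, to $s$, and to the variables of $I$ in the reverse of the elimination order. It shows that the values $\gamma_g$, for the $g\in\cF$ whose norm variables lie in $I$, form a pseudo-point with accuracy $1/2$ and degree $\Omega_k(D)$. These values do not depend on $I$. By the claim and Lemma \ref{tools}(i), composition with $\Psi$ yields a moment vector of degree $r$ for $\cS_d$, the definitions of $I$ and the conditions $g\approx_{1/2}\gamma_g$.

The pattern $\sigma(g)={\rm sign}\,\gamma_g$ is therefore consistent, with any $\epsilon>0$ that is at most half of every nonzero $|\gamma_g|$. So $\cF$ is not a certificate. The statement about branch and cut follows from Lemma \ref{sim}.
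\end{proof}

\section{Extensions}
We first consider complex variables. Here the objective and the constraints have the form $x^*Ax+2\,{\rm Re}(c^*x)+c_0$ with $A$ Hermitian. Beck and Eldar \cite{BE} proved strong duality for strictly feasible problems with two such constraints. With two ellipsoids, the basic SDP relaxation is therefore exact. One more ellipsoid makes branch and cut exponential.

\begin{cor}
Theorem \ref{main} also holds for a family of complex QCQP problems with three ellipsoidal constraints, where cuts and branchings may be arbitrary polynomials of degree at most $r$ in the real and imaginary parts.
\end{cor}
\begin{proof}
Let all blocks in $({\rm P}_d)$ be complex, with $b=(b_0,b_1)\in\mathbb{C}^2$. Put $t_0=1+{\rm Re}\,b_0/8$ and $t_1+{\rm i}t_2=b_1/8$. Replace $u_j^Tw$ by ${\rm Re}(u_j^*w)$, and replace $t_0^2$ in $f$ by $|1+b_0/8|^2$. All four functions then have the required form. The last change adds $({\rm Im}\,b_0)^2/128\ge0$ to $f$, so the proof of Lemma \ref{value} still applies. In $\Psi$, take $b=16(\kappa-1,\kappa(a_1+{\rm i}a_2))$ and keep the other blocks of $w$ real. The added term and its gradient vanish there, and the rest of the proof is unchanged.
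\end{proof}

The next corollary shows that no cuts of bounded degree remove the cluster effect, even in fixed dimension.

\begin{cor}
Fix $k$ and $r\ge2$. There is a dimension $n=O_k(r^2)$ with the following property. For every sufficiently small $\epsilon>0$, some problem with three ellipsoidal constraints and bounded coefficients requires size $\epsilon^{-\Omega_k(1/r)}$ to be solved with tolerance $\epsilon$ by branch and cut of degree $r$.
\end{cor}
\begin{proof}
Take $d=2C_kr$. Delete the block $\chi$ and its entries in $\rho$, and replace $\chi_{d^2}$ in (\ref{flow}) by the constant $\delta=4\sqrt\epsilon$. The proof of Lemma \ref{value} gives an optimal value of at least $(3\delta/8)^2>\epsilon$. The proof of Theorem \ref{main} applies as long as (\ref{small}) holds, which allows $M=(\eta/d)\,\delta^{-1/(C_0C_kr)}$.
\end{proof}

\begin{rem}\label{tight}
For $\cB$ with $\delta=2^{-d^2}$, both the exponent $d^2/r$ and the range $r=O(d)$ are of the right order. Let $\nu_{ij}$ be the Taylor polynomial of degree $r-2$ of $a_1^ia_2^j$ at a point $a^0\in[-\theta,\theta]^2$. Multiplying the equations of $\cB$ by the $\nu_{ij}$ and summing gives
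\[
\delta=\sum_{i,j}Y_{1,ij}(a_1\nu_{ij}-\nu_{i+1,j})+\sum_{i,j}Y_{2,ij}(a_2\nu_{ij}-\nu_{i,j+1}).
\]
Each bracket is a form of degree $r-1$ in $a-a^0$ with $1$-norm at most $4^d$. On the square $\norm{a-a^0}_\infty\le\omega$, RLT products of degree $r$ thus give $\delta\le2d^24^d\omega^{r-1}$. Branching on a grid in $a$ therefore yields a proof of size $2^{O(d^2/r)}$. For $r\ge2d+2$ the brackets vanish, and no branching is needed.
\end{rem}

\section{Concluding remark}
In this paper, we have shown that branch and cut with RLT-like inequalities of fixed degree needs exponentially many cuts or branchings on QCQP problems with three ellipsoidal constraints. Redundant constraints, norm variables, Kronecker products, objective cuts and the KKT conditions do not change this. Raising the degree as far as $c\sqrt n$ still leaves a bound of $2^{\Omega(\sqrt n)}$.

The result has three limits. First, it concerns tolerances with polynomially many bits, the regime in which the algebraic algorithms are polynomial. It does not exclude running times polynomial in $1/\epsilon$. Second, it does not address real problems with two constraints. Third, it does not cover sparse inequalities of high degree, or relaxations that use unboundedly many norm variables at once. Remark \ref{tight} shows that the degree restriction is essential, since polynomially many products of high degree in two well chosen variables refute $\cB$. Finding such variables and products automatically is a natural direction in the search for a polynomial relaxation-based algorithm.

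\end{document}
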